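\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mq}{\mathcal{M}_q}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ISL}{\mathrm{ISL}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\Large\textbf{A Short Proof and a Correction of the Generalization Bound\\
for Inverse Semi-supervised Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse semi-supervised learning uses unpaired stimuli to help align latent
embeddings of brain activity with those of images. Xu, Yan and Li (2026) state
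a four-term bound on its generalization error. In this article, we derive that
bound from one deviation inequality, applied once to each of the two forward
fits. The proof uses no chaining, no in-sample error bound, and no estimate of
the accuracy of the inverse mapping. The theorem is false as printed, so we
correct its hypotheses: quadratic growth is imposed on the augmented risk, the
embeddings satisfy a tail condition, and the model may change with the sample
size only for the $\ell_1$ penalty. Three counterexamples show that none of
these corrections can be dropped. The estimator, the tuning, the range
$q\in[1,2]$ of penalties and the four error terms are unchanged.
\end{abstract}

\section{Introduction}

Brain decoding seeks to recover a stimulus from the activity it evokes. Once
both are encoded as vectors, the statistical task is a regression of the
stimulus embedding on the neural embedding, known as alignment. Paired
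observations are scarce, whereas stimuli alone are plentiful. The inverse
semi-supervised learning (ISL) method of \citet{xu2026} imputes a predictor for
each unpaired stimulus, fits a network to the enlarged sample, and fits a
second network to the residuals on the pairs. Their main result, Theorem~1,
bounds the error of the sum of these two networks.

The closest earlier theory is that of \citet{taheri2021} and
\citet{lederer2024}, who study a single network with a penalty on its scale or
last layer. \citet{lederer2024} obtains the same rate for the $\ell_1$ penalty.
He proves Lipschitz estimates for the networks, controls an effective noise by
chaining, bounds the in-sample error, and then converts this into a bound for
new data. ISL adds two difficulties. The imputed predictors depend on the
paired data, and so do the residuals used as responses in the last step.

In this article, we give a short proof of the ISL bound, which rests on three
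observations. First, the two forward fits are instances of one problem,
penalized least squares with an offset. A deviation inequality that is uniform
in the offset handles both, and it compares population risks directly. Second,
the target of the augmented fit is itself defined through the estimated inverse
mapping, so the accuracy of that mapping never enters. Finally, the prescribed
tuning parameters contain more logarithmic factors than are needed. For the
$\ell_1$ penalty a first moment bound and Markov's inequality therefore
suffice, and for the other penalties a single grid does.

We stress that we prove the bound under corrected hypotheses. The statement as
printed fails even for constant scalar data and one hidden node. We also note
that the supplement containing the original proof was not available to us. Our
comparison of methods is therefore with the main text of \citet{xu2026} and
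with \citet{lederer2024}, to which it refers. We know of no other proof, and we
use no result from either paper.

The tools are not new. Letting a last-layer penalty absorb the noise is the
idea of \citet{taheri2021} and \citet{lederer2024}. Removing layers by
contraction inside an exponential moment is due to \citet{golowich2018}.
Combining a finite cover with Bernstein's inequality is classical
\citep{gyorfi2002}. \citet{ren2026} analyze a related two-stage residual fit on
shared data, in which the first-stage error also enters additively.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:semi} recalls ISL
and states the theorem. Section~\ref{sec:examples} presents the
counterexamples, and Section~\ref{sec:disc} discusses what remains open. All
proofs are in the Appendix.

\section{Alignment Setup}
\label{sec:setup}

Let $X\in\Rbb^d$ and $Y\in\Rbb^m$ be the neural and stimulus embeddings. Write
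$f^*(X)=\E(Y\mid X)$ and $\|f\|^2=\E\|f(X)\|_2^2$. In norms and risks, the
expectation is over a new observation, with all fitted functions held fixed.
The networks are
\[
f_\Theta(z)=\theta_L\phi_L\big(\theta_{L-1}\cdots\phi_1(\theta_0z)\cdots\big),
\qquad
\Theta\in\Mq=\Big\{(\theta_L,\ldots,\theta_0):\max_l\|\theta_l\|_q\le1\Big\}.
\]
Here $L\ge1$, $q\in[1,2]$, the matrix norms are entrywise, and each activation
$\phi_l$ acts coordinatewise, is 1-Lipschitz and vanishes at zero. Let $p$ be
the number of weights, $\F=\{f_\Theta:\Theta\in\Mq\}$, and
$J(\Theta)=\|\theta_L\|_q^q$. By the \emph{model} we mean the law of $(X,Y)$
together with the architecture.

We use two elementary facts. The entrywise $\ell_q$ norm dominates the operator
norm, so
\begin{equation}\label{eq:size2}
\|f_\Theta(z)\|_2\le\|\theta_L\|_q\|z\|_2\le\|z\|_2 .
\end{equation}
If $q=1$, let $c_j\ge0$ be the column sums of $|\theta_L|\cdots|\theta_0|$,
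with absolute values taken entrywise. Since $|\phi_l(t)|\le|t|$,
\begin{equation}\label{eq:size1}
\|f_\Theta(z)\|_1\le\sum_jc_j|z_j|,\qquad
\sum_jc_j\le\prod_l\|\theta_l\|_1\le1 .
\end{equation}

\section{Inverse Semi-supervised Learning for Alignment}
\label{sec:semi}

\subsection{Methodology}

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and, independently,
$N\ge0$ independent copies $Y_{n+1},\ldots,Y_M$ of $Y$, where $M=n+N$. The
procedure of \citet{xu2026} has three steps.

The first step fits an inverse mapping $\wh g:\Rbb^m\to\Rbb^d$ to the pairs by
penalized least squares, over networks with the same norm constraints. We use
only that $\wh g$ is determined by the pairs and obeys \eqref{eq:size2}, and
\eqref{eq:size1} if $q=1$. Put $Z_i=X_i$ for $i\le n$ and $Z_i=\wh g(Y_i)$ for
$i>n$. For $k\in\{n,M\}$, let $\wh Q_k$ be the empirical law of
$(Z_i,Y_i)_{i\le k}$, and let
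\[
Q_k=\frac nk\,\mathrm{Law}(X,Y)+\frac{k-n}{k}\,\mathrm{Law}(\wh g(Y),Y).
\]
We write $Q\psi=\int\psi\,dQ$, and set
\[
\ell_f(z,y)=\|y-f(z)\|_2^2,\qquad R_k(f)=Q_k\ell_f,\qquad
\|f\|_{Q_k}^2=Q_k\|f(z)\|_2^2 .
\]
Thus $\|f\|_{Q_n}=\|f\|$, and $R_n(f)-\|f-f^*\|^2$ does not depend on $f$.

The second and third steps compute $\wh a=f_{\wh\Theta_\aug}$ and
$\wh r=f_{\wh\Theta_\res}$, where
\[
\wh\Theta_\aug\in\arg\min_{\Theta\in\Mq}
 \big\{\wh Q_M\ell_{f_\Theta}+\lambda_\aug J(\Theta)\big\},\qquad
\wh\Theta_\res\in\arg\min_{\Theta\in\Mq}
 \big\{\wh Q_n\ell_{\wh a+f_\Theta}+\lambda_\res J(\Theta)\big\}.
\]
The output is $\wh f_\ISL=\wh a+\wh r$. The tuning is
$\lambda_\aug\asymp\rho_M$ and $\lambda_\res\asymp\rho_n$, with any positive
constants, where
\[
\rho_k=v_\infty\sqrt{\frac{L\{\log(kmp)\}^3}{k}},\qquad
v_\infty^2=\frac1n\sum_{i=1}^n\|X_i\|_\infty^2 .
\]

The population targets are those of \citet{xu2026}. Let $a=f_{\Theta^*_\aug}$
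minimize $R_M$ over $\F$, and let $r=f_{\Theta^*_\res}$ minimize
$\|f^*-a-f\|$ over $f\in\F$. Both may be random through $\wh g$. All minimizers
exist by compactness, and any measurable choice is allowed.

\subsection{Theoretical analysis}

Besides the tuning, the printed theorem assumes sub-Gaussian noise, a bounded
mean squared error for $\wh g$, and local quadratic growth of the
\emph{baseline} risk $R_n$ at its minimizer. We replace these by two
conditions, whose constants do not depend on $n$.

\begin{Assumption}[Local quadratic growth of the augmented risk]\label{as:growth}
There are $\mu,\eta>0$ such that, with probability approaching 1, every
$f\in\F$ with $R_M(f)-R_M(a)\le\eta$ satisfies
\[
R_M(f)-R_M(a)\ge\mu\|f-a\|^2 .
\]
In the degenerate case where $q>1$ and $f^*(X)=0$ almost surely, the same is
also required with $\|f-a\|_{Q_M}$ in place of $\|f-a\|$.
\end{Assumption}

This is the original growth condition, moved to the risk that the second step
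estimates, with a sublevel set as the neighborhood. It holds, for instance, if
$N=O(n)$ and $\F$ is convex or contains the regression function under $Q_M$.
In both situations $R_M(f)-R_M(a)\ge\|f-a\|_{Q_M}^2\ge(n/M)\|f-a\|^2$.

\begin{Assumption}[Tails of the embeddings]\label{as:tail}
There is $K>0$ such that $\E\exp(\xi^2/K)\le2$ for every coordinate $\xi$ of
$X$ or $Y$, and $1+\E\|X\|_\infty^4\le KV^4$, where $V^2=\E\|X\|_\infty^2$.
\end{Assumption}

For a fixed model with sub-Gaussian noise, this says only that $X$ and $f^*(X)$
are sub-Gaussian and that $X$ is not identically zero. In general it gives
$v_\infty/V\to1$ in probability, by Chebyshev's inequality.

\begin{Theorem}[Corrected generalization bound for ISL]\label{thm:isl}
Let Assumptions~\ref{as:growth} and~\ref{as:tail} hold, and let $N$ depend on
$n$ in any way. Consider either of the following cases.
\begin{enumerate}[(a)]
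\item $q=1$, and the model, including $d$, $m$, $L$ and $p$, may change with $n$.
\item $q\in(1,2]$, and the model is fixed.
\end{enumerate}
With probability approaching 1 as $n\to\infty$,
\begin{equation}\label{eq:main}
\|\wh f_\ISL-f^*\|^2\le C\Big\{
\underbrace{\inf_{f\in\F}\|f-(f^*-a)\|^2}_{\Er_1}
+\underbrace{\rho_M\|\theta^*_{L,\aug}\|_q^q}_{\Er_2}
+\underbrace{\rho_n\|\theta^*_{L,\res}\|_q^q}_{\Er_3}
+\underbrace{\rho_n^2}_{\Er_4}\Big\}.
\end{equation}
In both cases, $C$ depends only on $\mu$, $\eta$, $K$ and the tuning constants.
Without Assumption~\ref{as:growth}, the bound holds with $\|\wh a-a\|^2$ in
place of $\Er_2$.
\end{Theorem}

The terms $\Er_1,\ldots,\Er_4$ are exactly
$\Er_{\ISL,1},\ldots,\Er_{\ISL,4}$ of \citet{xu2026}. No condition on the
accuracy or tuning of $\wh g$ is needed, and the proof shows that $\Er_4$ can
be omitted in case (a).

All the empirical process theory we need is in the next lemma. Put $\delta_k=0$
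in case (a). In case (b), put $\delta_k=C_0k^{-1/2}\log k$, where $C_0$ is a
large constant depending on the model. In both cases $\delta_k=o_P(\rho_k)$.

\begin{Lemma}[Deviation inequality]\label{lem:dev}
Let Assumption~\ref{as:tail} hold, and let $(k,\lambda)$ be $(M,\lambda_\aug)$
or $(n,\lambda_\res)$. In either case of Theorem~\ref{thm:isl}, with
probability approaching 1, all $b\in\F$ and $\Theta,\Theta'\in\Mq$ satisfy
\[
\big|(\wh Q_k-Q_k)(\ell_{b+f_\Theta}-\ell_{b+f_{\Theta'}})\big|
\le\lambda\{J(\Theta)+J(\Theta')\}
+\delta_k\|f_\Theta-f_{\Theta'}\|_{Q_k}+\delta_k^2 .
\]
\end{Lemma}

The theorem follows by taking $b=\wh a$ for the third step and $b=0$ for the
second. Because the lemma is uniform, it does not matter that $\wh a$, $a$ and
$r$ depend on the data. Appendix~\ref{app:thm} gives this deduction, and
Appendix~\ref{app:lem} proves the lemma.

\section{Counterexamples}
\label{sec:examples}

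We next give one example for each correction. All have $m=L=1$, and the inverse
network has the same width and activation as the forward one.

\begin{enumerate}[(i)]
\item \emph{Growth of the baseline risk.} Take any $q\in[1,2]$, $d=1$, and one
hidden node with activation $\max(t-1,0)$. Let $X=3/2$, $Y=1$ and $N=n^2$.

\item \emph{Growing dimension.} Take any $q\in(1,2]$, two ReLU nodes, and
$N=0$. Let $s=\lceil(16n)^{1/(q-1)}\rceil$ and $d=2ns$. Let $x_1,\ldots,x_{2n}$
be the indicator vectors of disjoint sets of $s$ coordinates. Let $X$ be
uniform on $\{\pm x_1,\ldots,\pm x_{2n}\}$, and $Y=1$.

\item \emph{Heavy tails.} Take $q=d=2$, one node with identity activation, and
$N=0$. Let $\xi\ge1$ satisfy $\mathbb P(\xi^2>t)=t^{-10/9}$ for $t\ge1$. Let
$X$ be $(\xi,0)$ or $(0,\xi)$ according to an independent fair coin, and
$Y=\sqrt2\,\xi$.
\end{enumerate}

\begin{Proposition}[Failure of the printed statement]\label{prop:fail}
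Each example satisfies the hypotheses of Theorem~1 of \citet{xu2026}, yet
$\|\wh f_\ISL-f^*\|^2/(\Er_1+\cdots+\Er_4)\to\infty$ in probability. Among the
hypotheses of Theorem~\ref{thm:isl} above, (i) violates only
Assumption~\ref{as:growth}, (ii) only the requirement of a fixed model, and
(iii) only Assumption~\ref{as:tail}.
\end{Proposition}

In (i), the imputed data carry no information. They reduce the weight of the
pairs to $n/M$, so the penalty drives $\wh a$ to zero while leaving $a$
unchanged. The residual network is then too small to do the work of both.
Example (ii) uses the familiar fact that spreading a weight over duplicated
inputs lowers its $\ell_q$ norm when $q>1$; compare \citet{neyshabur2015}. In
(iii), the first forward fit converges slowly, and the norm constraint prevents
the second from repairing it. Appendix~\ref{app:ex} has the details.

\section{Discussions}
\label{sec:disc}

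The ISL bound is two applications of one inequality for penalized least
squares. The same inequality covers the baseline estimator, which fits a single
network to the pairs with $\lambda\asymp\rho_n$. For $q=1$, taking $k=n$ and
$b=0$ in \eqref{eq:basic} below bounds its error by
$\inf_\Theta\{\|f_\Theta-f^*\|^2+2\lambda J(\Theta)\}$.

Our corrections cannot be deleted, but we do not claim that they are the
weakest possible. Enough finite moments might replace sub-Gaussian tails, and
slow growth of the model might be allowed when $q>1$. We do not know whether
the clause for $f^*=0$ in Assumption~\ref{as:growth} is needed. We make no
claim about the safety, enhancement and transfer learning results of
\citet{xu2026}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:isl}}
\label{app:thm}

Work on the events of Lemma~\ref{lem:dev}. Let $b\in\F$, and suppose
$\wh\Theta$ minimizes $\wh Q_k\ell_{b+f_\Theta}+\lambda J(\Theta)$. Compare it
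with any $\Theta\in\Mq$ and apply the lemma. The terms $\lambda J(\wh\Theta)$
cancel, leaving
\begin{equation}\label{eq:basic}
R_k(b+f_{\wh\Theta})-R_k(b+f_\Theta)
\le2\lambda J(\Theta)+\delta_k\|f_{\wh\Theta}-f_\Theta\|_{Q_k}+\delta_k^2 .
\end{equation}

\paragraph{The residual fit.}
Put $\alpha=\|\wh f_\ISL-f^*\|$ and $\gamma=\|\wh a+r-f^*\|$, so that
$\|\wh r-r\|\le\alpha+\gamma$. With $k=n$, $b=\wh a$ and
$\Theta=\Theta^*_\res$, \eqref{eq:basic} gives
\[
\alpha^2-\gamma^2
\le2\lambda_\res J(\Theta^*_\res)+\delta_n(\alpha+\gamma)+\delta_n^2
\le2\lambda_\res J(\Theta^*_\res)+\tfrac12(\alpha^2+\gamma^2)+2\delta_n^2 .
\]
Since $\gamma^2\le2\Er_1+2\|\wh a-a\|^2$, we obtain
\begin{equation}\label{eq:res}
\|\wh f_\ISL-f^*\|^2
\le6\Er_1+6\|\wh a-a\|^2+4\lambda_\res J(\Theta^*_\res)+4\delta_n^2 .
\end{equation}
As $\delta_n^2=o_P(\Er_4)$, this proves the last assertion of the theorem. It
remains to bound $\|\wh a-a\|^2$ on the event of Assumption~\ref{as:growth}.

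\paragraph{The augmented fit.}
With $k=M$, $b=0$ and $\Theta=\Theta^*_\aug$, \eqref{eq:basic} gives
\begin{equation}\label{eq:aug}
D:=R_M(\wh a)-R_M(a)
\le2\lambda_\aug J(\Theta^*_\aug)+\delta_M\|\wh a-a\|_{Q_M}+\delta_M^2 .
\end{equation}

In case (a), $D\le2\lambda_\aug J(\Theta^*_\aug)$. If $D\le\eta$, then
$\|\wh a-a\|^2\le D/\mu$. Otherwise \eqref{eq:size1} and $\E X_j^2\le K$ give
$\|\wh a-a\|^2\le4K\le4KD/\eta$. Either way, \eqref{eq:main} follows from
\eqref{eq:res}.

In case (b), $\|\wh a-a\|_{Q_M}$ is bounded by a constant, by \eqref{eq:size2}.
Hence $D\to0$ in probability, and $\|\wh a-a\|^2\le D/\mu$ with probability
approaching 1. With $\Er=\Er_1+\cdots+\Er_4$, it suffices to show that
\begin{equation}\label{eq:goal}
D\le4\lambda_\aug J(\Theta^*_\aug)+o_P(\Er).
\end{equation}
Note that $\delta_M\le\delta_n$ for $n\ge8$. If $f^*\ne0$, then
$0<\|f^*\|\le\Er_1^{1/2}+\|a\|+\|r\|$. By \eqref{eq:size2}, the largest of
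$\Er_1$, $J(\Theta^*_\aug)$ and $J(\Theta^*_\res)$ is then at least a constant
$c>0$. Thus $\Er\ge c\min(1,\rho_M,\rho_n)$, so $\delta_M=o_P(\Er)$, and
\eqref{eq:aug} gives \eqref{eq:goal}. If $f^*=0$, the last clause of
Assumption~\ref{as:growth} gives
$\delta_M\|\wh a-a\|_{Q_M}\le D/2+\delta_M^2/(2\mu)$. Then \eqref{eq:goal}
follows from \eqref{eq:aug} and $\delta_M^2=o_P(\Er_4)$. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}
\label{app:lem}

We use three textbook inequalities, in which the $\epsilon_i$ are independent
random signs.
\begin{itemize}
\item \emph{Symmetrization} \citep[Lemma~6.3]{ledoux1991}. For independent
$\zeta_i$,
\[
\E\sup_\psi\Big|\sum_i\{\psi(\zeta_i)-\E\psi(\zeta_i)\}\Big|
\le2\,\E\sup_\psi\Big|\sum_i\epsilon_i\psi(\zeta_i)\Big|.
\]
\item \emph{Contraction} \citep[equation~(4.20)]{ledoux1991}. Let $T$ be a
bounded set of vectors, $G:\Rbb\to[0,\infty)$ convex and increasing, and each
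$\varphi_i$ 1-Lipschitz with $\varphi_i(0)=0$. Then
\[
\E\,G\Big(\sup_{t\in T}\sum_i\epsilon_i\varphi_i(t_i)\Big)
\le\E\,G\Big(\sup_{t\in T}\sum_i\epsilon_it_i\Big).
\]
\item \emph{Bernstein's inequality} \citep[Theorem~2.10]{boucheron2013}. Let
the $\xi_i$ be independent, with $|\xi_i|\le B$ and $\sum_i\E\xi_i^2\le v$. For
$x>0$, we have $|\sum_i(\xi_i-\E\xi_i)|\le\sqrt{2vx}+Bx$ with probability at
least $1-2e^{-x}$.
\end{itemize}

Split the first $k$ observations into the paired block and the possibly empty
unpaired block. The first is i.i.d., and the second is i.i.d.\ conditionally on
the first. Thus $\wh Q_k-Q_k$ is a sum of at most two terms
\[
\nu(\psi)=\frac1k\sum_{i\in I}\{\psi(Z_i,Y_i)-\E\psi(Z,Y)\},\qquad|I|\le k,
\]
where $Z$ is $X$ or $\wh g(Y)$. It suffices to prove half the claimed bound for
each. For the unpaired block we condition on the pairs throughout, and no
constant will depend on them.

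\paragraph{Case (a).}
Here $\lesssim$ hides constants depending only on $K$. Let $\U_0$ be the
symmetric convex hull of the coordinate maps $z\mapsto z_j$, and $\U_l$ that of
$\{\phi_l\circ u:u\in\U_{l-1}\}$. Every $u\in\U_L$ satisfies
$|u(z)|\le\|z\|_\infty$. The $j$th coordinate of $f_\Theta$ is $t_ju_j$, where
$u_j\in\U_L$ and $t_j$ is the $\ell_1$ norm of row $j$ of $\theta_L$. Therefore
\[
\ell_{b+f_\Theta}-\ell_b=\sum_{j=1}^mt_ju_j\,(t_ju_j+2b_j-2y_j),\qquad
\sum_jt_j=J(\Theta),\qquad t_ju_j,\ b_j\in\U_L .
\]
Let $\Psi=\{u(z)^2,\ y_ju(z):u\in\U_L,\ j\le m\}$ and
$\Delta=\sup_{\psi\in\Psi}|\nu(\psi)|$. The identity
$uu'=\{(u+u')/2\}^2-\{(u-u')/2\}^2$ gives
$|\nu(\ell_{b+f_\Theta}-\ell_b)|\le8\Delta J(\Theta)$. The same holds for
$\Theta'$, so it suffices to show that $\Delta=o_P(\rho_k)$.

We follow the argument of \citet{golowich2018}. Fix the data and $s>0$, and put
\[
\Phi(T)=\E_\epsilon\exp\Big(s\sup_{t\in T}\Big|\sum_{i\in I}\epsilon_it_i\Big|\Big).
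\]
Taking a symmetric convex hull leaves $\Phi$ unchanged. Applying contractions
$\varphi_i$ at most doubles it, since $e^{|t|}\le e^t+e^{-t}$. Given weights
$w_i$, the maps $t\mapsto w_i\phi_l(t/w_i)$ are contractions; indices with
$w_i=0$ are simply omitted. Removing the $L$ layers in turn and then summing
over the $2d$ signed coordinates yields
\[
\Phi\big(\{(w_iu(Z_i))_{i\in I}:u\in\U_L\}\big)
\le2^{L+1}d\,\exp\Big(\frac{s^2}{2}\sum_{i\in I}w_i^2\|Z_i\|_\infty^2\Big).
\]
For the functions $y_ju$, take $w_i=Y_{ij}$. For $u^2$, take
$w_i=2\|Z_i\|_\infty$ and apply one more contraction,
$t\mapsto\min(t^2/w_i^2,\,w_i^2/4)$. With
$S=\sup_{\psi\in\Psi}|\sum_{i\in I}\epsilon_i\psi(Z_i,Y_i)|$, we get
\[
\E_\epsilon e^{sS}\le(m+2)2^{L+1}d\,e^{s^2A^2/2},\qquad
A^2=\sum_{i\in I}\|Z_i\|_\infty^2\big(2\|Z_i\|_\infty+\|Y_i\|_\infty\big)^2 .
\]
Jensen's inequality and the best choice of $s$ give
$\E_\epsilon S\lesssim A\{L\log(2dm)\}^{1/2}$.

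In both blocks $\E\|Z\|_\infty^4\lesssim V^4$. For $Z=X$ this is
Assumption~\ref{as:tail}. For $Z=\wh g(Y)$, \eqref{eq:size1} and convexity give
$\E\|Z\|_\infty^4\le\max_j\E Y_j^4\lesssim1\lesssim V^4$, and also
$\|Z\|_\infty\le\|Y\|_\infty$. A union bound over the sub-Gaussian coordinates
gives $\E(2\|Z\|_\infty+\|Y\|_\infty)^4\lesssim\{\log(2dm)\}^2$. Hence
$\E A^2\lesssim kV^2\log(2dm)$ by the Cauchy--Schwarz inequality, and
symmetrization gives
\[
\E\Delta\le\frac2k\,\E S\lesssim V\log(2dm)\sqrt{L/k}.
\]
Since $kmp\ge2dm$ and $v_\infty/V\to1$ in probability, Markov's inequality
yields $\Delta/\rho_k=O_P\{(\log k)^{-1/2}\}$, as required.

\paragraph{Case (b).}
Here constants may depend on the model. The variable $U=\|Z\|_2+\|Y\|_2$ is
sub-Gaussian, uniformly in $\wh g$ by \eqref{eq:size2}. For $b,f,h\in\F$, the
function $W=\ell_{b+f}-\ell_{b+h}=\langle h-f,\,2y-2b-f-h\rangle$ satisfies
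\[
|W(Z,Y)|\le4U\|f(Z)-h(Z)\|_2\le8U^2 .
\]
Choose $\tau=O(\sqrt{\log k})$ with $\E\{(1+U^2)1(U>\tau)\}\le k^{-2}$. With
probability at least $1-1/k$, every $U_i$ in the block is at most $\tau$. On
this event, replacing $W$ by $W1(U\le\tau)$ changes $\nu(W)$ by at most
$8/k^2$.

At most $(2k+1)^{3p}$ triples $(b,f,h)$ have all their weights in
$k^{-1}\mathbb Z$. Apply Bernstein's inequality to each truncated $W$, with
$x=(3p+1)\log(2k+1)$, $B=8\tau^2$, and
\[
v=16\tau^2|I|\,\E\|f(Z)-h(Z)\|_2^2\le16\tau^2k\|f-h\|_{Q_k}^2 .
\]
By a union bound, with probability at least $1-2/k$, no $U_i$ exceeds $\tau$
and all these triples satisfy
\begin{equation}\label{eq:grid}
|\nu(W)|\lesssim\frac{\log k}{\sqrt k}\,\|f-h\|_{Q_k}+\frac{(\log k)^2}{k}.
\end{equation}

For an arbitrary triple, round every weight toward zero to a multiple of $1/k$.
This preserves $\Mq$. Changing one layer at a time shows that each network
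moves by at most $p\|z\|_2/k$ at the input $z$. Thus $W$ moves by $O(U^2/k)$,
$\nu(W)$ by $O(k^{-1}\log k)$, and $\|f-h\|_{Q_k}$ by $O(1/k)$. So
\eqref{eq:grid} holds for all triples, which proves the lemma when $C_0$ is
large enough. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}
\label{app:ex}

The noise is zero in all three examples. By \eqref{eq:size2}, the mean squared
error of $\wh g$ is at most $2\E Y^2+2\E\|\E(X\mid Y)\|_2^2$. This is bounded,
because the models in (i) and (iii) are fixed with finite variances, and
$\E(X\mid Y)=0$ in (ii). Assumption~\ref{as:tail} is immediate in (i) and (ii).
We check below that $R_n$ has global quadratic growth with $\mu=1$, which is
also Assumption~\ref{as:growth} when $N=0$. We also check that $\Er_1=0$. The
right side of \eqref{eq:main} is then $O_P\{n^{-1/2}(\log n)^{3/2}\}$.

\paragraph{Example (i).}
Every network vanishes on $[-1,1]$, so $\wh g(Y)=0$ and
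\[
\wh Q_M\ell_f=R_M(f)=\frac nM\{1-f(X)\}^2+\frac NM .
\]
The value $u=f(X)$ ranges over $[-1/2,1/2]$, where $(1-u)^2-1/4\ge(u-1/2)^2$.
This is the growth of $R_n$. Also $a(X)=r(X)=1/2$, so $\Er_1=0$. Comparison
with the zero network gives
$J(\wh\Theta_\aug)\le n/(M\lambda_\aug)=O\{(\log n)^{-3/2}\}$. Hence
$\wh a(X)\to0$ and $\wh f_\ISL(X)\le1/2+o(1)$. The error is at least
$1/4-o(1)$.

\paragraph{Example (ii).}
Let $\theta_1=(1/2,1/2)$, and let $\theta_0$ have the two rows
$\pm(2/s)(1,\ldots,1)$. Then $f_\Theta(X)=1$ and
$\|\theta_0\|_q^q=2^{q+2}ns^{1-q}\le1$. So $f^*\in\F$, which gives growth and
$\Er_1=0$. Also $v_\infty=1$ and $\log p=O(\log n)$.

Suppose a fitted network has $\theta_1\ne0$ and a nonzero weight on a
coordinate where every $X_i$ vanishes. Delete that weight, and replace
$(\theta_1,\theta_0)$ by $(\theta_1/c,c\theta_0)$ for $c>1$ close to 1. This
preserves the constraints and the fitted values but lowers the penalty, a
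contradiction. Thus $\wh a$ and $\wh r$ vanish at $\pm x_j$ for every unsampled
index $j$. There are at least $n$ such indices, so the error is at least $1/2$.

\paragraph{Example (iii).}
The networks are the maps $z\mapsto\beta^Tz$ with $\|\beta\|_2\le1$, and the
least value of $J$ for a given $\beta$ is $\|\beta\|_2^2$. The risk is
$5\|\beta-\beta^*\|_2^2$, where $\beta^*=(\sqrt2,\sqrt2)$. Convexity gives
growth. Both $a$ and $r$ have coefficient $\beta^*/2$, so $\Er_1=0$.

Let $w_j=n^{-1}\sum_iX_{ij}^2$, which tends to 5 almost surely. The coefficient
$\wh\beta$ of $\wh a$ minimizes
$\sum_jw_j(\beta_j-\sqrt2)^2+\lambda_\aug\|\beta\|_2^2$ over the unit disc. For
large $n$ it lies on the circle, and $\wh\beta_j=\sqrt2\,w_j/(w_j+\kappa)$ for
a multiplier $\kappa\to5$. Thus $t=\wh\beta_1-\wh\beta_2$ satisfies
$|t|\asymp|w_1-w_2|$, and
\[
\|\beta^*-\wh\beta\|_2^2=5-2\sqrt{4-2t^2}\ge1+t^2 .
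\]
The coefficient of $\wh r$ has norm at most 1, so the error is at least
$5(\sqrt{1+t^2}-1)^2\gtrsim(w_1-w_2)^4$. Finally,
$n^{1/10}(w_1-w_2)=n^{-9/10}\sum_i\epsilon_i\xi_i^2$ converges in law to a
nondegenerate symmetric stable variable of index $10/9$
\citep[Section~XVII.5]{feller1971}, which has no atom at zero. The error
therefore exceeds $n^{-9/20}$ with probability approaching 1. \qed

\end{document}
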